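# TALLY: Byzantine Resilient Aggregation with Optimal Error in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that aggregates $n$ gradients in $\mathbb R^d$, of which $f$ are Byzantine, has had to choose between speed and accuracy. Known rules that take $O(nd)$ time, the cost of averaging, have error bounds that scale with the total variance of the honest gradients. Known rules whose error scales only with the largest directional variance are slower by at least polylogarithmic factors. We remove this trade-off. For every $n>2f$, our rule *TALLY* runs in expected time $O(nd)$ and has mean squared error $O\big(\frac f{n-2f}\|\Sigma_H\|\big)$, where $\Sigma_H$ is the empirical covariance of the honest gradients. The breakdown point is optimal, the error is optimal up to a constant, and no variance bound or validation set is needed. The method also gives $O(nd)$-time robust estimation of the mean of an isotropic sub-Gaussian distribution at the minimax rate. Applied to the fastest $k$ workers, it yields straggler tolerant SGD with linear server cost.

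## 1 Introduction

In distributed SGD, a parameter server sends a model $\theta\in\mathbb R^d$ to $N$ workers and combines their stochastic gradients of a loss $F$. Up to $f$ workers may be Byzantine and return arbitrary vectors. The server therefore replaces the average by a gradient aggregation rule (GAR). The rule runs in every iteration, so ideally it should cost no more than the average.

Yan, Chaudhari and Kleinrock [1] make this a design goal of dSTAR. They ask for a rule that uses the fastest $k$ gradients, takes linear time, tolerates any Byzantine minority and has no hand-tuned threshold. Their resilience condition involves the total variance $d\sigma^2$ of a gradient. So do the guarantees of the other linear-time rules. For the coordinate-wise median this dependence is real, since Byzantine workers can add a small bias to every coordinate.

High-dimensional robust estimators replace the total variance by the largest variance in a single direction, which can be $d$ times smaller. They search repeatedly for directions of large variance. Even one such search needs $\Omega(\log d)$ matrix–vector products [2], so linear time appears out of reach.

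We show that it can be reached. The gradients are rounded once to small integers. A logarithmic number of random probe vectors then run through a noisy power iteration together. In each round, a few probes are spent on removing suspicious gradients, and the others continue without restarting. Only logarithmically many rounds are needed. All numbers in the matrix products are small integers, so a round can be evaluated by counting patterns, a logarithmic factor faster than reading the original input.

## 2 Related work

For inputs $x_1,\dots,x_n\in\mathbb R^d$ and $H\subseteq[n]$, let $\mu_H$ and $\Sigma_H$ be the empirical mean and covariance of $(x_i)_{i\in H}$. For matrices, $\|\cdot\|$ is the operator norm.

**Definition 2.1 (Spectral robustness, after [3]).** A randomized GAR $A$ has *spectral coefficient* $\kappa$ if, for all inputs and all $H$ of size $n-f$,
$$\mathbb E\|A-\mu_H\|^2\le\kappa\|\Sigma_H\|.$$

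**Definition 2.2 ($(\alpha,f)$-Byzantine resilience [4]).** Suppose honest gradients are independent copies of $G$, with mean $\nabla F$. A GAR is $(\alpha,f)$-Byzantine resilient if $\langle\mathbb EA,\nabla F\rangle\ge(1-\sin\alpha)\|\nabla F\|^2>0$ and, for $r=2,3,4$, $\mathbb E\|A\|^r$ is bounded by a linear combination of products of moments of $\|G\|$ of total order $r$.

The guarantees of KRUM [4], the coordinate-wise median and trimmed mean [5], and dSTAR [1] depend on the total variance. Efficient estimators that avoid this originate in [6, 7]. Our reweighting and its correctness certificate follow the filtering approach of [6, 8], which was extended to breakdown point $1/2$ in [9]. In distributed learning, SMEA [3] meets Definition 2.1 by exhaustive search, and CAF [10] does so by repeated eigenvector computations. The shortcuts that make strong aggregators affordable have themselves been attacked [11].

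The closest results are the nearly linear estimators of Cheng, Diakonikolas and Ge [12], Dong, Hopkins and Li [13], and Depersin and Lecué [14]. See also the simpler filter in [15, Section 3]. The best of their running times have the form $nd\cdot\mathrm{polylog}$. To our knowledge, no $O(nd)$ bound was known for general $n$ and $d$, even at a fixed small corruption rate.

Several of our tools are borrowed. Rounding to accelerate spectral computations is due to Achlioptas and McSherry [16]. Row scaling is as in QSGD [17], and triangular dither is classical [18]. Pattern counting is a variant of the Four Russians and mailman methods [19, 20], and savings of two logarithms are known in related settings [21]. Noisy power iteration on a fixed matrix was analyzed in [22].

## 3 Contributions

Our main technical contribution is a filter that needs only logarithmically many rounds and tolerates constant relative noise in every round. It gives three results.

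1. A GAR with expected time $O(nd)$ and spectral coefficient $O(f/(n-2f))$ for all $n>2f$ (Theorems 5.3 and 5.5). Both constants are absolute, even when $n=2f+1$.
2. An $O(nd)$-time robust mean estimator with the minimax rate for isotropic sub-Gaussian data (Theorem 5.7).
3. Resilience and convergence guarantees for fastest-$k$ SGD (Theorem 5.8).

**Table 1: Comparison of aggregation rules.**

| Method | Time | Breakdown point | Squared error scales with |
|---|---|---|---|
| Median, trimmed mean | $O(nd)$ | $n>2f$ | total variance |
| KRUM | $O(n^2d)$ | $n>2f+2$ | total variance |
| dSTAR | $O(nd)$ | $n>2f$ | total variance |
| SMEA | exponential | $n>2f$ | $\lVert\Sigma_H\rVert$ |
| CAF | polynomial | $n>2f$ | $\lVert\Sigma_H\rVert$ |
| Fast filters [13, 15] | $nd\cdot\mathrm{polylog}$ | $f\le cn$ | $\lVert\Sigma_H\rVert$ |
| **TALLY** | $O(nd)$ expected | $n>2f$ | $\lVert\Sigma_H\rVert$ |

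## 4 Assumptions

**A1 (Server).** The server knows $f$ and draws its random numbers after receiving the inputs. Real arithmetic, comparisons, square roots, $\exp$, $\ln$, uniform random draws and memory access with $O(\log nd)$-bit addresses have unit cost. We do not use a unit-cost floor function or pack data into real numbers.

The next two assumptions are needed only in Section 5.3.

**A2 (Honest gradients).** Given the past, the set of honest workers and their response times, the honest gradients of an iteration are i.i.d. They have mean $\nabla F(\theta)$, have covariance at most $\sigma^2I$, and satisfy $\|g-\nabla F(\theta)\|^2\le V$.

**A3 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, and $F^*=\inf F$ is finite.

## 5 Algorithm

Put $m=\min(n,d)$ and $\nu=n/(n-2f)$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\circ$ for the entrywise product and $\|\cdot\|_1$ for the sum of absolute entries. For weights $w\in[0,1]^n$, define $w(I)=\sum_{i\in I}w_i$, the mass $|w|=w([n])$, and
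$$\mu(w)=\frac1{|w|}\sum_iw_ix_i,\qquad S(w)=\sum_iw_i(x_i-\mu(w))(x_i-\mu(w))^\top .$$
The goal is to find weights of large mass with $\|S(w)\|$ small. Fix $p_0=2^{-10}$, $C_1=9/p_0$ and $a_0=4\ln(2C_1)$.

**Rounding.** Let $D(x)$ be the integer nearest to $x+U+U'$, where $U,U'$ are fresh independent uniform variables on $[-\frac12,\frac12]$. On vectors, $D$ acts independently on each coordinate.

**Cut$(w,s,\beta)$.** The inputs are weights, scores $s_i\ge0$ and a budget $\beta$. If $\sum_iw_is_i\le\beta$, return $w$. Otherwise find $h>0$ with $\sum_iw_i\min(s_i,h)=\beta$, and return the weights $w_i(1-s_i/h)_+$.

**Preparation.**

1. If $d>n^6$, apply CountSketch: add each coordinate, with a random sign, to one of $n^6$ uniformly random buckets. Until the output step, $x_i$ and $d$ refer to the sketched data. Thus $\ln d\le6\ln m$.
2. Let $c_0$ be the coordinate-wise median, and put $s_i^0=\|x_i-c_0\|^2$.
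3. Sample $5\ell$ inputs with replacement, where $\ell=\lceil50\ln m\rceil$. Find the smallest ball that is centered at a sample and contains $2\ell$ samples. Call its center $c_1$, and delete $2\ell$ samples lying in it. Repeat on the remaining samples to get $c_2$.
4. Let $p_i$ be the nearest of $c_0,c_1,c_2$ to $x_i$. Put
$$r_i=\|x_i-p_i\|/\sqrt d,\qquad q_i=D\big((x_i-p_i)/r_i\big),\qquad\tilde x_i=p_i+r_iq_i,$$
with $q_i=0$ if $r_i=0$.

Stacking rows gives $\tilde X=P+\mathrm{diag}(r)Q$. We write $\tilde\mu$ and $\tilde S$ for $\mu$ and $S$ computed from the $\tilde x_i$. The next two routines share a required mass $W\ge0.4n$.

**Shrink$(w,\tau,a)$.** Set
$$J=\lceil8a/p_0\rceil,\qquad T=\lceil24(\ln d)/a\rceil,\qquad\delta=\tau/\sqrt n,\qquad\Gamma=\tau\sqrt{2C_1e^a}.$$
Create $T$ groups of $J$ independent probes $u=D(0)\in\mathbb Z^d$. For $t=1,\dots,T$:

1. Compute $\tilde Xu$ for every remaining probe.
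2. With sums over the probes of group $t$, and medians over all $n$ inputs, set
$$s_i=\sum_u\big(\langle\tilde x_i,u\rangle-\operatorname{med}_j\langle\tilde x_j,u\rangle\big)^2,\qquad w\leftarrow\mathrm{Cut}\Big(w,s,\tau\sum_u\|u\|^2\Big).$$
Discard group $t$. If $|w|<W$, stop and *reject*.
3. For every remaining probe, put $y_i=w_i\langle\tilde x_i-\tilde\mu(w),u\rangle$ and update
$$u\leftarrow D\Big(\big[P^\top y+\delta Q^\top D(r\circ y/\delta)\big]/\Gamma\Big).$$

Return $w$.

**Search$(w^0,W)$.** Let $w^*\le w^0$ have mass $W$ and minimize $R=\sum_iw_i^*s_i^0$. If $R=0$, return $w^*$. Otherwise set $\mathrm{lo}=R/m$ and $\mathrm{hi}=7R$. While $g=\ln(\mathrm{hi}/\mathrm{lo})$ exceeds $4a_0$, run the following trial.

1. Set $\tau=\sqrt{\mathrm{lo}\cdot\mathrm{hi}}$, $a=\ln(7m)$ and $w=w^0\circ v(\tau)$, where
$$v(\tau)=\mathrm{Cut}(\mathbf 1,s^0,m\tau)\circ\mathbf 1[s^0\le\tau].$$
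Reject if $|w|<W$.
2. While $a>g/4$, set $w\leftarrow\mathrm{Shrink}(w,\tau,a)$ and $a\leftarrow3a/4$.
3. A rejection ends the trial and sets $\mathrm{lo}\leftarrow\tau$. If there is none, set $w^*\leftarrow w$ and $\mathrm{hi}\leftarrow\tau e^{g/4}$.

Return $w^*$.

**Output.** This step uses the original inputs and their coordinate-wise median $c$. If $f=0$, return the average.

- If $0<f\le n/10$, compute $w=\mathrm{Search}(\mathbf 1,n-2f)$. Return $\mu(w\circ\mathbf 1_I)$, where $I$ indexes the $n-f$ inputs nearest to $c$.
- If $f>n/10$, compute $w^1=\mathrm{Search}(\mathbf 1,0.4n)$. If $|\mathbf 1-w^1|\ge0.4n$, also compute $w^2=\mathrm{Search}(\mathbf 1-w^1,0.4n)$. Take an orthonormal basis $(e_j)$ for the span of the at most two vectors $\mu(w^j)-c$. Return $c+\sum_j\operatorname{med}_i\langle x_i-c,e_j\rangle\,e_j$.

If $m$ is below a sufficiently large absolute constant, or if the searches exceed $ndm^3$ operations, use $\mathbf 1$ as the result of every search.

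### 5.1 Time complexity

The first lemma evaluates logarithmically many products in less time than one ordinary matrix–vector product.

**Lemma 5.1** (Proof in the appendix). *Let $Q\in\mathbb Z^{n\times d}$ satisfy $\|Q\|_F^2=O(nd)$. After $O(nd)$ preprocessing, for integer matrices $U,Z$ with $O(\log m)$ columns, the products $QU$ and $Q^\top Z$ take time, respectively,*
$$O\Big(\frac{nd}{\log m}\Big[1+\frac{\|U\|_F}{\sqrt{d\log m}}\Big]\Big)\quad\text{and}\quad O\Big(\frac{nd}{\log m}\Big[1+\frac{\|Z\|_F}{\sqrt{n\log m}}\Big]\Big).$$
*If every row of $Q$ has $\ell_1$ norm $O(d)$, the last bracket may be replaced by $1+\|Z\|_1/(n\log m)$.*

**Lemma 5.2** (Proof in the appendix). *Suppose that*
$$a_0\le a\le\ln(7m),\qquad|w|\ge W,\qquad\|\tilde S(w)\|\le\tau e^a,\qquad\textstyle\sum_iw_is_i^0\le m\tau.$$
*Then $\mathrm{Shrink}(w,\tau,a)$ takes expected time $O(nd/a)$. With probability at least $1-4d^{-5}$, it either rejects or returns $w'\le w$ with $\|\tilde S(w')\|\le\tau e^{3a/4}$.*

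Coarse reductions are therefore cheap, and the costs of all calls form geometric series.

**Theorem 5.3** (Proof in the appendix). *On every input with $n>2f$, TALLY runs in expected time $O(nd)$.*

### 5.2 Byzantine resilience analysis

**Lemma 5.4** (Proof in the appendix). *Let $m$ exceed the constant above, and fix $H$ of size $n-f$. With probability $1-O(m^{-3})$, every call $\mathrm{Search}(w^0,W)$ with $w^0(H)\ge W+f/24$ returns $w\le w^0$ such that, on the original inputs,*
$$|w|\ge W,\qquad\|S(w)\|\le C\nu\|S(\mathbf 1_H)\|.$$

**Theorem 5.5** (Proof in the appendix). *Let $n>2f$ and let the inputs be arbitrary. With probability at least $1-m^{-2}$, the output $A$ of TALLY satisfies*
$$\|A-\mu_H\|^2\le C\frac f{n-2f}\|\Sigma_H\|\qquad\text{for every }H\text{ of size }n-f.$$
*The same bound with $Cm$ in place of $C$ always holds. Hence TALLY has spectral coefficient $O(f/(n-2f))$.*

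The coefficient is optimal up to a constant. So is the time, in the regime relevant to model training. Part (a) below is known [23].

**Proposition 5.6** (Proof in the appendix). *(a) Every GAR has spectral coefficient at least $f/(n-2f)$. (b) If $f\le\min(n/3,d)$, every GAR with coefficient $O(f/(n-2f))$ reads $\Omega(nd)$ entries in expectation on some input.*

For light-tailed data with known covariance, a variant of the algorithm attains a better rate.

**Theorem 5.7** (Proof in the appendix). *Draw $n$ independent samples from a distribution with mean $\mu$, covariance $I$ and sub-Gaussian norm at most $K$. An adversary inspects them and replaces at most $f=\varepsilon n$, where $0<\varepsilon\le1/10$. Given $f$ and $K$, one can compute in expected time $O_K(nd)$ an estimate that, with probability at least $0.99$, satisfies*
$$\|\hat\mu-\mu\|=O_K\Big(\sqrt{d/n}+\varepsilon\sqrt{\ln(1/\varepsilon)}\Big).$$

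### 5.3 Convergence analysis

In each iteration, the server applies TALLY to the first $k>2f$ replies and sets $\theta^{t+1}=\theta^t-A/L$. If $k\le N-f$, it needs no deadline. For larger $k$, we assume the usual synchronous deadline, which honest workers meet and after which missing replies are set to zero.

**Theorem 5.8** (Proof in the appendix). *Under A1 to A3, put $\Delta=F(\theta^0)-F^*$ and*
$$\mathcal E^2=\frac{2d\sigma^2}{k-f}+\frac{Cf}{k-2f}\Big(\sigma^2+\frac{V\ln d}{k-f}\Big).$$
*An iteration costs the server expected time $O(kd)$. When $\mathcal E<\|\nabla F\|$, the rule is $(\alpha,f)$-Byzantine resilient with $\sin\alpha=\mathcal E/\|\nabla F\|$. After $T$ iterations,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{2L\Delta}T+\mathcal E^2.$$
*If also $\|\nabla F\|^2\ge2\gamma(F-F^*)$ everywhere, with $0<\gamma\le L$, then*
$$\mathbb EF(\theta^T)-F^*\le(1-\gamma/L)^T\Delta+\mathcal E^2/(2\gamma).$$

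**Remark 5.9.** In $\mathcal E^2$, both $d\sigma^2$ and $V$ are divided by the number of honest replies. The benefit of averaging thus survives a constant fraction of Byzantine workers.

## 6 Discussion and conclusion

Aggregation with optimal spectral error and optimal breakdown point has the same asymptotic cost as averaging. The result is theoretical: its constants are large, and we report no experiments. The linear bound uses table lookups, which is why it does not contradict lower bounds on matrix–vector products. With ordinary matrix multiplication, the same algorithm takes $O(nd\log^2m)$ time. We leave open whether linear time is possible deterministically, and whether time proportional to the number of nonzero entries suffices for sparse gradients.

## A Appendix

### A.1 Elementary facts

Fix $H$ of size $n-f$, call its members honest, and put $\lambda=\|S(\mathbf 1_H)\|=(n-f)\|\Sigma_H\|$.

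**Weighted covariance.** We have $u^\top S(w)u=\min_z\sum_iw_i(\langle x_i,u\rangle-z)^2$. Hence $w'\le w$ implies $S(w')\preceq S(w)$. Expanding the definition also gives
$$S(w)=\frac1{2|w|}\sum_{i,j}w_iw_j(x_i-x_j)(x_i-x_j)^\top,\tag{1}$$
$$\|S(w)\|^{1/2}=\big\|\big(I-\sqrt w\sqrt w^\top/|w|\big)\,\mathrm{diag}(\sqrt w)X\big\|.\tag{2}$$

**Means.** For $0\ne w'\le w$, write
$$\mu(w')-\mu(w)=\sum_i\Big(\frac{w_i'}{|w'|}-\frac{w_i}{|w|}\Big)(x_i-\mu(w)).$$
By Cauchy–Schwarz, its squared norm is at most $\|S(w)\|(1/|w'|-1/|w|)$. Compare both $w$ and $\mathbf 1_H$ with $w\circ\mathbf 1_H$ to obtain
$$\|\mu(w)-\mu_H\|^2\le2\|S(w)\|\Big(\frac1{w(H)}-\frac1{|w|}\Big)+2\lambda\Big(\frac1{w(H)}-\frac1{n-f}\Big).\tag{3}$$

**Medians.** Let $z_1,\dots,z_n$ have median $z^*$ and honest mean $\bar z$, and put $V_H=\sum_H(z_i-\bar z)^2$. At least $n/2-f$ honest values lie at or beyond $z^*$ as seen from $\bar z$. Therefore
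$$(z^*-\bar z)^2\le2\nu V_H/n,\qquad\sum_H(z_i-z^*)^2\le3\nu V_H.\tag{4}$$
Since $\operatorname{tr}S(\mathbf 1_H)\le m\lambda$, the coordinate-wise median $c$ satisfies
$$\|c-\mu_H\|^2\le\frac{2\nu m\lambda}n,\qquad\sum_H\|x_i-c\|^2\le3\nu m\lambda,\qquad\max_H\|x_i-c\|^2\le6\nu\lambda.\tag{5}$$
The last bound uses $\|x_i-\mu_H\|^2\le\lambda$ for $i\in H$.

**Cut.** The output $w'$ satisfies $\sum_iw_i's_i\le\beta$, because $(1-s/h)_+s\le\min(s,h)$. A nontrivial cut removes total mass $\beta/h$, of which at most $\sum_Hs_i/h$ is honest. Call a cut *safe* if $\sum_Hs_i\le\beta/50$. A sequence of safe cuts removes honest mass at most $f/49$, since only mass $f$ lies outside $H$.

Medians take $O(n)$ time [24]. The level $h$, and the initial $w^*$ in Search, are found in $O(n)$ time by repeatedly splitting the undecided scores at their median.

**Rounding.** For $|x|\le\frac12$, $D(x)$ equals $\pm1$ with probability $(\frac12\pm x)^2/2$ and equals $0$ otherwise. By integer translation, for every $x$ the error $D(x)-x$ has mean $0$ and variance exactly $1/4$. It has absolute value at most $3/2$ and lies in an interval of length $2$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1$. A unit-step search computes $D(x)$ in time $O(1+|D(x)|)$. The preparation step always gives
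$$\|q_i\|^2\le7d,\qquad dr_i^2\le s_i^0,\qquad\|\tilde S(w)\|\le\sum_iw_i\|\tilde x_i-c_0\|^2\le7\sum_iw_is_i^0.\tag{6}$$

### A.2 Time complexity

**Proof of Lemma 5.1.** Let $b=\max(1,\lfloor(\log_2m)/12\rfloor)$. A *piece* is a vector in $\mathbb Z^b$ of $\ell_1$ norm at most $b$. Encode each coordinate by a sign, its magnitude in unary and a terminator. A piece then has a code of $3b$ bits. Any $z\in\mathbb Z^b$ is a sum of at most $1+\|z\|_1/b$ pieces, which can be found and encoded in time $O(b+\|z\|_1)$.

Divide the rows of $Q$ into strips of height $b$, padding with zeros. Decompose every column of every strip into pieces, and do the same for $Q^\top$. This takes $O(nd+\|Q\|_1)=O(nd)$ time.

By splitting $U$ into $O(1)$ blocks and padding, assume it has $b$ columns. Decompose each row of $U$ into pieces. For each strip of $Q$, initialize a table of $2^{6b}=O(\sqrt m)$ counters. For each $j\le d$, each piece $\phi$ of column $j$ of the strip, and each piece $\psi$ of row $j$ of $U$, increment the counter $N_{\phi,\psi}$. The product of the strip with $U$ is exactly
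$$\sum_{\phi,\psi}N_{\phi,\psi}\,\phi\psi^\top .$$

Initializing and evaluating all tables takes $O(nb\sqrt m)=O(nd/b)$ time. Encoding $U$ takes $O(db+\sqrt{db}\,\|U\|_F)$ time, which is within the claimed bound. The number of increments is at most
$$\frac C{b^2}\sum_{j\le d}\big(n+\|Q_{\cdot j}\|_1\big)\big(b+\|U_{j\cdot}\|_1\big).\tag{7}$$
By Cauchy–Schwarz, (7) is $O\big(b^{-2}\cdot n\sqrt d\cdot(b\sqrt d+\sqrt b\,\|U\|_F)\big)$, as required.

The argument for $Q^\top Z$ is symmetric. If the rows of $Q$ have $\ell_1$ norm $O(d)$, the counterpart of (7) is directly $O(b^{-2}d(nb+\|Z\|_1))$. This also dominates the cost $O(nb+\|Z\|_1)$ of encoding $Z$. ∎

The next lemma is the reason that probes need not restart when the weights change.

**Lemma A.1.** *If $S_1\succeq\dots\succeq S_T\succeq0$, then $\|S_T\cdots S_1\|\ge\|S_T\|^T$.*

*Proof.* Assume $\rho=\|S_T\|>0$. Suppose $z\ne0$ satisfies $z^\top S_tz\ge\rho\|z\|^2$, and let $z'=S_tz$. Then $\|z'\|\ge\rho\|z\|$. The sequence $j\mapsto z^\top S_t^jz$ is log-convex by Cauchy–Schwarz, so
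$$\frac{z'^\top S_tz'}{\|z'\|^2}=\frac{z^\top S_t^3z}{z^\top S_t^2z}\ge\frac{z^\top S_tz}{\|z\|^2}\ge\rho.$$
Since $S_{t-1}\succeq S_t$, the vector $z'$ satisfies the same hypothesis for $S_{t-1}$. Start from a top eigenvector of $S_T$ and go down to $t=1$. This gives $\|S_1\cdots S_T\|\ge\rho^T$, and transposing finishes the proof. ∎

**Proof of Lemma 5.2.** Condition on everything before the call. Let $w^{(t)}$ be the weights after round $t$, and put $S_t=\tilde S(w^{(t)})$. From a rejecting round onward, define $w^{(t)}=0$ and $S_t=0$.

Let $\mathcal F_t$ be generated by the random numbers of groups $1,\dots,t$. By induction, $w^{(t)}$ is $\mathcal F_t$-measurable. After $t$ updates, a probe in a later group depends only on its own random numbers and on $w^{(1)},\dots,w^{(t)}$. Such probes are therefore i.i.d. given $\mathcal F_t$. Introduce an imaginary probe $u_t$ that is never discarded, and put
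$$M_t=\mathbb E[u_tu_t^\top\mid\mathcal F_t],\qquad\Phi_t=\operatorname{tr}M_t.$$
The law of $u_{t-1}$ is the same given $\mathcal F_t$ as given $\mathcal F_{t-1}$.

*Step 1: anti-concentration.* In the update we have $\tilde X^\top y=S_tu_{t-1}$. Hence
$$u_t=S_tu_{t-1}/\Gamma+(\delta/\Gamma)Q^\top\zeta_t+\zeta_t',\tag{8}$$
where $\zeta_t,\zeta_t'$ are rounding errors. Fix $\mathcal F_t$ and $z\in\mathbb R^d$. Then $Y=\langle z,u_t\rangle$ is a linear combination of scalar rounding errors, including the entries of $u_0$, with a fixed coefficient vector $\phi$.

These errors are martingale differences with conditional variance $1/4$ and variance proxy $1$. Thus $\mathbb EY^2=\|\phi\|^2/4$, and integrating the sub-Gaussian tail gives $\mathbb EY^4\le16\|\phi\|^4$. The Paley–Zygmund inequality yields
$$\Pr\big[Y^2\ge\tfrac12z^\top M_tz\mid\mathcal F_t\big]\ge p_0.$$
Call $z$ *missed* in round $t$ if the probes of group $t$ satisfy
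$$\frac1J\sum_u\langle z,u\rangle^2<\frac{p_0}4z^\top M_{t-1}z.$$
By the Chernoff bound, a fixed $z$ is missed with conditional probability at most $e^{-p_0J/8}\le e^{-a}$.

*Step 2: one cut controls the unused probes.* Suppose round $t$ does not reject. Then $|w^{(t)}|\ge0.4|w^{(t-1)}|$, and the cut guarantees
$$\sum_uu^\top S_tu\le\sum_iw_i^{(t)}s_i\le\tau\sum_u\|u\|^2.$$
Apply (1) with $z_{ij}=\tilde x_i-\tilde x_j$, separating the missed pairs:
$$\operatorname{tr}(S_tM_{t-1})\le\frac{4\tau}{p_0J}\sum_u\|u\|^2+\frac{2.5}{2|w^{(t-1)}|}\sum_{z_{ij}\text{ missed}}w_i^{(t-1)}w_j^{(t-1)}z_{ij}^\top M_{t-1}z_{ij}.$$
If the round rejects, the left side is zero and the inequality still holds. Taking expectations and using $\|S_{t-1}\|\le\tau e^a$, we obtain
$$\mathbb E[\operatorname{tr}(S_tM_{t-1})\mid\mathcal F_{t-1}]\le(4/p_0+2.5)\,\tau\Phi_{t-1}\le C_1\tau\Phi_{t-1}.\tag{9}$$

*Step 3: probes stay small.* By (8), $S_t^2\preceq\tau e^aS_t$ and $\|Q\|_F^2\le7nd$,
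$$\Phi_t\le\frac{\tau e^a}{\Gamma^2}\operatorname{tr}(S_tM_{t-1})+\frac14\Big(\frac{\delta^2\|Q\|_F^2}{\Gamma^2}+d\Big)\le\frac{\operatorname{tr}(S_tM_{t-1})}{2C_1\tau}+\frac d2.$$
Since $\Phi_0=d/4$, induction with (9) gives
$$\mathbb E\Phi_t\le d,\qquad\mathbb E\operatorname{tr}(S_tM_{t-1})\le C_1\tau d.\tag{10}$$

*Step 4: a surviving large eigenvalue would make them large.* The errors in (8) are uncorrelated. Keeping only the contribution of $u_0$ and applying Lemma A.1 gives
$$\Phi_T\ge\tfrac14\|S_T\cdots S_1\|^2\,\Gamma^{-2T}\ge\tfrac14(\|S_T\|/\Gamma)^{2T}.$$
By Markov's inequality, (10) and $a\ge a_0$,
$$\Pr\big[\|S_T\|>\tau e^{3a/4}\big]\le4d\,(2C_1e^{-a/2})^T\le4d\,e^{-aT/4}\le4d^{-5}.$$

*Step 5: time.* There are $JT=O(\log m)$ probes, each with expected squared norm at most $d$. By Lemma 5.1, multiplying all of them by $Q$ takes expected time $O(nd/\log m)$.

For the reverse product, Cauchy–Schwarz and (6) give
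$$\|r\circ y\|_1\le\Big(\sum_iw_i^{(t)}r_i^2\Big)^{1/2}(u^\top S_tu)^{1/2}\le\sqrt{m\tau/d}\;(u^\top S_tu)^{1/2}.$$
By (10), $\mathbb E\|D(r\circ y/\delta)\|_1\le\sqrt{C_1mn}+3n/2=O(n)$. The last part of Lemma 5.1 again gives expected time $O(nd/\log m)$.

The matrix $P$ has at most three distinct rows. Products with $P$, roundings, medians and the cut therefore take expected time $O((n+d)\log m)=O(nd/\log m)$ per round. There are $T=O((\log m)/a)$ rounds. ∎

**Proof of Theorem 5.3.** Preparation and output take $O(nd)$ time. This includes the $O(d\log^2m)$ time for finding $c_1$ and $c_2$.

First ignore the operation limit. Say that a call to Shrink *errs* if it returns weights violating the conclusion of Lemma 5.2. By (6), the first call in every trial meets the hypotheses of that lemma. So does every later call, up to and including the first one that errs.

Within a trial, the values of $a$ decrease geometrically and exceed $g/4$, so their reciprocals sum to at most $16/g$. Each trial replaces $g$ by $g/2$ or $3g/4$, and trials require $g>4a_0$. Thus $\sum1/a=O(1)$ over all calls, on every execution. The expected time through the first error is therefore $O(nd)$.

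There are $O((\log\log m)^2)$ calls, so an error has probability $O(m^{-4})$. The operation limit bounds the remaining expected time by $O(m^{-4})\cdot ndm^3$. This proves the theorem. By Markov's inequality, we also have
$$\Pr[\text{some call errs or the limit is reached}]=O(m^{-3}).\tag{11}$$
∎

### A.3 Byzantine resilience analysis

**Proof of Lemma 5.4.**

*Step 1: the sketch.* CountSketch with $d'$ buckets preserves all squared norms in a fixed subspace of dimension at most $n$ within the factors $1/2$ and $3/2$, except with probability $O(n^2/d')$ [25]. Apply this to the span of the inputs. By (2), every $\|S(w)\|$ is then preserved within the same factors. It remains to prove the lemma for the sketched data.

The hypothesis on $w^0$ and (5) give $R\le3\nu m\lambda$. If $R=0$, the returned weights have $S(w)=0$. So assume $R>0$, and hence $\lambda>0$.

*Step 2: the centers.* Let $\rho^2=\operatorname{tr}\Sigma_H$, so that $\rho^2\le\lambda$. By Markov's inequality, at least $0.48n$ inputs lie within $5\rho$ of $\mu_H$. By Hoeffding's inequality, at least $2\ell$ samples do, except with probability $m^{-3}$. Call these samples close.

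The first ball has radius at most $10\rho$. If a close sample is deleted, then $\|c_1-\mu_H\|\le15\rho$. Otherwise at least $2\ell$ of the $3\ell$ remaining samples are close. The second ball then has radius at most $10\rho$ and contains a close sample, so $\|c_2-\mu_H\|\le15\rho$.

In either case, $dr_i^2\le2\|x_i-\mu_H\|^2+450\rho^2$. It follows that
$$d\max_Hr_i^2\le452\lambda,\qquad\sum_Hr_i^2\le452\operatorname{tr}S(\mathbf 1_H)/d\le452\lambda.\tag{12}$$

*Step 3: the rounding error.* Condition on the centers. We claim that any fixed weights $v$ satisfy, with probability at least $1-e^{-d}$,
$$\|\mathrm{diag}(\sqrt v)(\tilde X-X)\|^2\le8\sum_iv_ir_i^2+48dB,\qquad B=\max_iv_ir_i^2.\tag{13}$$
Assume $B>0$, and write $\tilde x_i-x_i=r_i\xi_i$. For a unit vector $z$, the variables $\langle\xi_i,z\rangle$ are independent with variance proxy $1$. Hence
$$\mathbb Ee^{t\langle\xi_i,z\rangle^2}\le(1-2t)^{-1/2}\le e^{2t}\qquad(0\le t\le1/4).$$
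Take $t=v_ir_i^2/(4B)$ for each $i$ and apply Markov's inequality:
$$\Pr\Big[\sum_iv_ir_i^2\langle\xi_i,z\rangle^2>2\sum_iv_ir_i^2+12dB\Big]\le e^{-3d}.$$
A union bound over a $1/2$-net of size at most $5^d$ proves (13).

Apply (13) first with $v=\mathbf 1_H$. Together with (2) and (12), it gives $\|\tilde S(\mathbf 1_H)\|\le C_2\lambda$ for an absolute constant $C_2\ge1$. Put
$$\tau^*=150C_2\nu\lambda,\qquad\bar\tau=e^{4a_0}\tau^*.$$
The weights $v(\bar\tau)$ do not depend on the rounding. Applying (13) to them, and using (6), gives
$$\big\|\mathrm{diag}\big(\sqrt{v(\bar\tau)}\big)(\tilde X-X)\big\|^2\le56\bar\tau.\tag{14}$$
Assume from now on that all these bounds hold and that the event in (11) does not occur. This has probability $1-O(m^{-3})$.

*Step 4: large thresholds are never rejected.* Let $\tau\ge\tau^*$. By (5), the cut defining $v(\tau)$ is safe, and no honest input has $s_i^0>\tau$. By (4), the scores in every round of Shrink satisfy
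$$\sum_Hs_i\le3\nu C_2\lambda\sum_u\|u\|^2,$$
so those cuts are safe too. The trial removes honest mass at most $2f/49\le f/24$ from $w^0$. The mass therefore never falls below $W$.

*Step 5: the returned weights.* Initially $\mathrm{lo}=R/m\le\tau^*$, and Step 4 shows that $\mathrm{lo}\le\tau^*$ throughout. At termination, $\mathrm{hi}\le\bar\tau$.

If $w^*$ was never replaced, then $\|S(w^*)\|\le R\le\bar\tau$. Otherwise it comes from a trial with $\tau\le\mathrm{hi}\le\bar\tau$, and $\|\tilde S(w^*)\|\le\mathrm{hi}$. The vector $v(\tau)$ is entrywise nondecreasing in $\tau$, so $w^*\le v(\bar\tau)$. Now (2) and (14) give
$$\|S(w^*)\|\le(1+\sqrt{56})^2\,\bar\tau\le C\nu\lambda.\qquad∎$$

**Proof of Theorem 5.5.** Let $H$ minimize $\|\Sigma_H\|$ among sets of size $n-f$. Any other such set $H'$ shares at least $n-2f$ members with $H$. By (3),
$$\|\mu_H-\mu_{H'}\|^2\le\frac{4f}{n-2f}\|\Sigma_{H'}\|.$$
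It therefore suffices to treat this one $H$. The case $f=0$ is immediate.

*Case $0<f\le n/10$.* Here $\nu\le5/4$. The final weights $w'=w\circ\mathbf 1_I$ always have mass at least $n-3f$ and honest mass at least $n-4f$. By (3),
$$\|A-\mu_H\|^2\le C\frac f{n^2}\big(\|S(w')\|+\lambda\big).$$
On the event of Lemma 5.4, $\|S(w')\|\le C\lambda$. On every execution, the choice of $I$ and (5) give
$$\|S(w')\|\le\sum_I\|x_i-c\|^2\le\sum_H\|x_i-c\|^2\le3\nu m\lambda.$$

*Case $f>n/10$.* The output lies in the affine span of $c$ and the points $\mu(w^j)$. Applying (4) along each $e_j$ gives
$$\|A-\mu_H\|^2\le\min_z\|z-\mu_H\|^2+4\nu\lambda/n,$$
where $z$ ranges over these at most three points. By (5), the choice $z=c$ always gives the bound $C\nu m\lambda/n$.

Now assume the event of Lemma 5.4. The first search meets its hypothesis, since $n/2\ge0.4n+f/24$. If $w^1(H)\ge n/20$, then (3) gives $\|\mu(w^1)-\mu_H\|^2\le C\nu\lambda/n$.

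Otherwise $\mathbf 1-w^1$ has honest mass at least $0.45n\ge0.4n+f/24$. Its mass outside $H$ is at most $f-0.35n\le0.15n$. The second search is therefore run, meets the hypothesis, and has $w^2(H)\ge n/4$. Then (3) gives the same bound for $\mu(w^2)$. Finally, in this case
$$\nu\lambda/n\le10\frac f{n-2f}\|\Sigma_H\|.$$

In both cases, the failure probability $O(m^{-3})$ is at most $m^{-2}$ for large $m$. For bounded $m$, the bound that always holds is sufficient. Combining the two bounds gives the expectation bound. ∎

**Proof of Proposition 5.6.** (a) Take $n-f$ inputs equal to $0$ and $f$ equal to a fixed unit vector. The zero inputs have zero covariance, so $A=0$ almost surely. Now let $H$ contain the $f$ nonzero inputs and $n-2f$ zeros. Then $\|\mu_H\|^2=\frac f{n-2f}\|\Sigma_H\|$.

(b) Draw $\mu\sim\mathcal N(0,B^2I)$, and then draw the $x_i$ independently from $\mathcal N(\mu,I)$. For fixed $H$, we have $\mathbb E\|\Sigma_H\|=O(1+d/n)$. Since $f/(n-2f)\le\min(1,3d/n)$, the assumed guarantee implies $\mathbb E\|A-\mu\|^2=O(d/n)$.

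Suppose the rule reads $N_j$ entries of coordinate $j$, possibly adaptively. The posterior variance of $\mu_j$ is $(N_j+B^{-2})^{-1}$. By Jensen's inequality,
$$\mathbb E\|A-\mu\|^2\ge\frac{d^2}{\mathbb E\sum_jN_j+dB^{-2}}.$$
Taking $B$ large gives $\mathbb E\sum_jN_j=\Omega(nd)$. ∎

### A.4 Sub-Gaussian mean estimation

**Proof of Theorem 5.7.** Constants may now depend on $K$. By appending independent Gaussian coordinates, assume that $d$ exceeds a large constant. Let $x_i^\circ$ be the clean samples, let $H$ index $n-f$ unchanged ones, and put
$$\tau_0=\sqrt{nd}+d+f\ln(n/f).$$

*Step 1: concentration.* Any $p$ independent, centered, isotropic sub-Gaussian vectors satisfy
$$\Big\|\sum_iz_iz_i^\top-pI\Big\|\le C\big(\sqrt{p(d+t)}+d+t\big)$$
with probability at least $1-2e^{-t}$ [26, Theorem 4.6.1]. Apply this to $z_i=x_i^\circ-\mu$, and take a union bound over subsets of size $5f$. With a net bound for the sum, we obtain, except with probability $O(e^{-d})$,
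$$\Big\|\sum_iz_i\Big\|\le C\sqrt{nd},\qquad\Big\|\sum_iz_iz_i^\top-nI\Big\|\le C\tau_0,\qquad\max_{|w|\le5f}\Big\|\sum_iw_iz_iz_i^\top\Big\|\le C\tau_0.\tag{15}$$
Fractional weights are covered by convexity.

Let $c$ be the output of TALLY. By (15) and Theorem 5.5, $\|c-\mu\|^2\le C\tau_0/n$. If $d\ge n$, this holds with probability $0.99$ by Markov's inequality, and we return $c$. Otherwise $m=d$, $\tau_0=O(n)$, and it holds with probability $1-O(d^{-2})$.

*Step 2: rounding.* Discard the $2f$ inputs farthest from $c$. At least $f$ of them are honest. By (15), each retained input therefore has $\|x_i-c\|^2\le Cd\tau_0/f$. Give each retained input weight $1$ and set $q_i=D(x_i-c)$. Give each discarded input weight $0$ and set $q_i=0$. Then
$$\|Q\|_F^2\le Cnd,\qquad\sum_{i\notin H}\|q_i\|^2\le Cd\tau_0.$$

For retained honest inputs, write $q_i=z_i+\xi_i+(\mu-c)$, where $\xi_i$ is the rounding error. Draw imaginary rounding errors for the other indices. Given the samples, inputs and $c$, the $\xi_i$ are independent, centered and sub-Gaussian with covariance $I/4$. So the vectors $2\xi_i$ also obey (15). Hoeffding's inequality on a pair of nets gives $\|\sum_iz_i\xi_i^\top\|\le C\sqrt{nd}$. These bounds fail with probability $O(e^{-d})$.

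Expand $q_iq_i^\top$ and use $\|c-\mu\|^2\le C\tau_0/n$. For a sufficiently large $\tau_1=C\tau_0$, all weights supported on retained inputs satisfy
$$\Big\|\sum_Hw_iq_iq_i^\top\Big\|\le\tau_1\ \text{ if }w(H)\le5f,\qquad\Big\|\sum_Hw_iq_iq_i^\top-\tfrac54nI\Big\|\le\tau_1\ \text{ if }w(H)\ge n-5f.\tag{16}$$
Define
$$\tau=50\tau_1,\qquad\hat S(w)=\sum_iw_iq_iq_i^\top-(\tfrac54n-\tau_1)I,\qquad B(w)=\sum_{i\notin H}w_iq_iq_i^\top.$$
The map $\hat S$ is monotone. While $w(H)\ge n-5f$, (16) gives
$$0\preceq B(w)\preceq\hat S(w)\preceq B(w)+2\tau_1I.\tag{17}$$
Initially $\|\hat S(w)\|\le7d\tau$.

*Step 3: the modified routine.* Run Shrink for $a=\ln(7d),\frac34\ln(7d),\dots$ while $a>a_0$, with two changes.

- The score is $s_i=\sum_u\langle q_i,u\rangle^2$ for the $2f$ retained inputs where this sum is largest. It is $0$ elsewhere.
- With $y=w\circ Qu$, the update is $u\leftarrow D\big([\delta Q^\top D(y/\delta)-(\frac54n-\tau_1)u]/\Gamma\big)$.

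Every cut is safe by (16). Thus $w(H)\ge n-4f$ throughout, and (17) applies. We now check the steps of Lemma 5.2 with $S_t=\hat S(w^{(t)})$. Recursion (8) is unchanged, so Step 1 holds.

At least $f$ scored inputs are honest, and their scores total at most $\tau_1\sum_u\|u\|^2$. The sums of the at most $f$ unscored inputs outside $H$ total no more than this. After the cut we therefore have
$$\sum_uu^\top B(w^{(t)})u\le2\tau\sum_u\|u\|^2.$$
Split the vectors $q_i$, $i\notin H$, into those that are missed and those that are not. With (17), this gives
$$\mathbb E[\operatorname{tr}(S_tM_{t-1})\mid\mathcal F_{t-1}]\le(8\tau/p_0+\tau+2\tau_1)\Phi_{t-1}\le C_1\tau\Phi_{t-1},$$
which is (9). Since $\|Q\|_F^2=O(nd)$, Steps 3 and 4 give $\mathbb E\Phi_t=O(d)$ and failure probability $O(d^{-5})$ per call.

For the time, $\|y\|^2\le u^\top(S_t+\frac54nI)u$ has expectation $O(nd)$, while $\delta^2=\tau^2/n\ge d$. Hence $\mathbb E\|D(y/\delta)\|^2=O(n)$. By the Frobenius bounds of Lemma 5.1, a call takes expected time $O(nd/a)$, and these costs sum to $O(nd)$. Stop Steps 2 and 3 after $nd^3$ operations. The exceptional events have total probability $O(d^{-2})$, so the expected time remains $O(nd)$. The limit is reached with probability $O(d^{-2})$.

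*Step 4: the estimate.* At the end, $\|B(w)\|\le C\tau_0$. Return $\hat\mu=c+\sum_iw_iq_i/|w|$. Then
$$|w|(\hat\mu-\mu)=\sum_Hw_i(z_i+\xi_i)+\sum_{i\notin H}w_iq_i+w(H^c)(c-\mu).$$
By (15) and Cauchy–Schwarz, the first term has norm at most $C(\sqrt{nd}+\sqrt{f\tau_0})$. Each of the other two has norm at most $C\sqrt{f\tau_0}$. Finally, $|w|\ge0.6n$ and
$$f\tau_0/n^2\le2\varepsilon\sqrt{d/n}+\varepsilon^2\ln(1/\varepsilon)\le d/n+2\varepsilon^2\ln(1/\varepsilon).\qquad∎$$

### A.5 Convergence analysis

**Proof of Theorem 5.8.** The time bound is Theorem 5.3. Let $H$ consist of the $k-f$ fastest honest workers. They are among the first $k$ replies whatever the Byzantine workers do. By A2, their gradients are conditionally i.i.d., so
$$\mathbb E\|\mu_H-\nabla F\|^2\le d\sigma^2/(k-f).$$

For independent $d\times d$ matrices $0\preceq Y_i\preceq VI$, the matrix Chernoff inequality [27, Theorem 5.1.1] gives
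$$\mathbb E\Big\|\sum_iY_i\Big\|\le(e-1)\Big\|\sum_i\mathbb EY_i\Big\|+V\ln d.$$
Taking $Y_i=(g_i-\nabla F)(g_i-\nabla F)^\top$ yields $\mathbb E\|\Sigma_H\|\le2\sigma^2+V\ln d/(k-f)$. By Theorem 5.5, conditionally on the past,
$$\mathbb E\|A-\nabla F\|^2\le\mathcal E^2.$$

It follows that $\langle\mathbb EA,\nabla F\rangle\ge\|\nabla F\|^2-\mathcal E\|\nabla F\|$, which is the first resilience condition. The bound in Theorem 5.5 that always holds gives $\|A\|\le C_{k,d}\sum_H\|g_i\|$. Expanding powers of this sum proves the moment condition.

By smoothness,
$$F(\theta^{t+1})\le F(\theta^t)-\frac1{2L}\|\nabla F(\theta^t)\|^2+\frac1{2L}\|A-\nabla F(\theta^t)\|^2.$$
Taking expectations and summing gives the first convergence bound. Under the additional hypothesis, the same inequality gives
$$\mathbb EF(\theta^{t+1})-F^*\le(1-\gamma/L)\big(\mathbb EF(\theta^t)-F^*\big)+\mathcal E^2/(2L).$$
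Iterating proves the second. ∎
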